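# A Short Proof that Mining Preferences from Superior and Inferior Examples is NP-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user who marks some objects as undominated and others as dominated reveals information about her preferences on categorical attributes. Jiang, Pei, Lin, Cheung, and Han showed that it is NP-complete to decide whether any strict partial orders on those attributes explain the marks, even if only one attribute has an unknown order. Their argument treats two unknown orders first, and then uses further reductions to change the number of attributes. In this paper, we give a short, self-contained proof by a single reduction from satisfiability. It uses one example per variable, two examples per clause, and two numeric attributes with known orders. It applies to every positive number of unknown orders.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; H.2.8 [Database Management]: Database Applications—*Data Mining*

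**General Terms:** Theory

**Keywords:** Preference mining, skyline, partial orders, NP-completeness

## 1. INTRODUCTION

Recommendation services often have to infer what a user likes from a few reactions to a list of products. Consider a traveler who compares flights by fare, duration, and airline. Lower fares and shorter flights are better for everyone, but her opinion of the airlines is unknown. She marks a flight as *superior* if no listed flight beats it, and as *inferior* if some listed flight does. Here, one flight beats another if it is at least as good in all three respects and better in one.

Is there a partial order on the airlines that accounts for all of her marks? Jiang *et al.* [6] introduced this question as the *SPS existence problem*. Their main theorem [6, Theorem 2] states that it is NP-complete even with a single attribute whose order is unknown. The proof they outline reduces 3SAT to the case of two such attributes. It then gives reductions in both directions between the cases of $l$ and $l+1$ attributes.

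In this paper, we show that the one-attribute case is the easy place to start. An inferior example can demand that *some* value in a list be preferred to a given value, and a superior example can demand that *none* be. Such demands express satisfiability directly. Each variable is preceded by one of its literals, each clause is preceded by one of its variables, and no clause is preceded by the negation of one of its literals. Transitivity then forces the chosen literals to satisfy every clause.

This simplifies the argument in two ways. First, the two-attribute case is no longer an intermediate step, and no reduction that removes an attribute is needed. Second, the correctness of the remaining reduction can be checked on chains of at most three values. The only outside result we use is Cook's theorem that satisfiability of formulas in conjunctive normal form (CNF) is NP-complete [3].

Section 2 states the problem and gives the complete proof. Section 3 discusses earlier work, and Section 4 concludes.

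## 2. PROBLEM ANALYSIS

We first recall the model of [6], and then determine its complexity.

### 2.1 Preferences and Dominance

Let $\mathcal{O}$ be a finite set of objects in a space $D_1\times\cdots\times D_d$. A *preference* on attribute $D_i$ is a strict partial order $\prec_i$, that is, an irreflexive and transitive relation on its values. We read $u\prec_i v$ as "$u$ is preferred to $v$" or "$u$ *precedes* $v$".

An object $o$ *dominates* an object $o'$ if, on every attribute, the value of $o$ equals or precedes that of $o'$, and on at least one attribute it precedes it.

### 2.2 Problem Definition

An attribute is *determined* if its preference is given, and *undetermined* otherwise. As usual, the objects are listed in the input, and values of a determined attribute can be compared in polynomial time.

Let $S,Q\subseteq\mathcal{O}$ be disjoint sets, whose members are called *superior* and *inferior examples*, respectively. Other objects are unlabeled. A *satisfying preference set* (SPS) is a choice of a preference on each undetermined attribute such that no member of $S$ is dominated by an object of $\mathcal{O}$, while every member of $Q$ is.

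**Problem 1 (SPS existence).** *Given $\mathcal{O}$, $S$, $Q$ and the determined preferences, decide whether an SPS exists.* ∎

**Problem 2 (Minimal SPS).** *For the same input, find an SPS whose dominance relation on the product of the undetermined attributes has the fewest pairs, or report that no SPS exists.* ∎

In Problem 2, each attribute is restricted to the values occurring in $\mathcal{O}$. For either problem, the prefix *$l$-d* means that exactly $l$ attributes are undetermined.

### 2.3 Computational Complexity Analysis

Let $\varphi$ be a CNF formula, with clauses regarded as sets of literals. We may assume that no clause contains both a literal and its negation, since such clauses can be deleted.

Let $V$ be a set with one symbol for each literal, one for each variable, and one for each clause. The $i$-th variable thus contributes three distinct symbols: its literals $x_i$ and $\neg x_i$, and its variable symbol $v_i$. We write $v(\lambda)$ for the variable symbol of a literal $\lambda$.

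**Lemma 1.** *The formula $\varphi$ is satisfiable if and only if some strict partial order $\prec$ on $V$ meets the following conditions.*

- **(A)** *For each variable $v_i$, we have $x_i\prec v_i$ or $\neg x_i\prec v_i$.*
- **(B)** *For each clause $c$, some $\lambda\in c$ has $v(\lambda)\prec c$.*
- **(C)** *For each clause $c$, no $\lambda\in c$ has $\neg\lambda\prec c$.*

**Proof.** Suppose $\prec$ is such an order. For each variable, use (A) to choose one of its literals that precedes it, and make that literal true. Given a clause $c$, use (B) to find $\lambda\in c$ with $v(\lambda)\prec c$. If $\lambda$ were false, then $\neg\lambda\prec v(\lambda)\prec c$, and transitivity would contradict (C). So every clause is satisfied.

Conversely, fix a satisfying assignment. For each true literal $\lambda$, put $\lambda\prec v(\lambda)$, and put $v(\lambda)\prec c$ and $\lambda\prec c$ for each clause $c$ containing $\lambda$. Relate no other pairs.

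Every pair goes forward in the sequence *literals, variables, clauses*. Hence $\prec$ is irreflexive, and every two-step chain has the form $\lambda\prec v(\lambda)\prec c$. In such a chain, $\lambda$ is the unique true literal of its variable, so the second step means that $\lambda\in c$. Thus $\lambda\prec c$, and $\prec$ is transitive.

Conditions (A) and (B) hold because each variable and each clause has a true literal. Condition (C) holds because every literal preceding $c$ belongs to $c$, and $c$ contains no complementary pair. ∎

It remains to write each condition as an example.

**Theorem 1.** *For every $l\ge1$, the $l$-d SPS existence problem is NP-complete. Hardness holds with just two determined attributes, both integer-valued with smaller values preferred.*

**Proof.** For membership in NP, guess each undetermined preference on the values occurring in $\mathcal{O}$. Check irreflexivity and transitivity, and compare each example with every object. This takes polynomial time. Values that do not occur play no role and can be left incomparable to all others.

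For hardness, first let $l=1$. Take two determined integer attributes and one undetermined attribute with domain $V$. From $\varphi$, form the triples $(z,U,\text{label})$ listed in Table 1, and number them $k=1,2,\dots$.

| Condition | One triple for each | $z$ | $U$ | Label |
|---|---|---|---|---|
| (A) | variable $v_i$ | $v_i$ | $\{x_i,\neg x_i\}$ | inferior |
| (B) | clause $c$ | $c$ | $\{v(\lambda):\lambda\in c\}$ | inferior |
| (C) | clause $c$ | $c$ | $\{\neg\lambda:\lambda\in c\}$ | superior |

**Table 1: The reduction.**

For the $k$-th triple, create the example $(k,-k,z)$ with the indicated label, and the unlabeled objects $(k,-k,u)$ for $u\in U$. This takes polynomial time.

An object with first coordinate $j$ can dominate one with first coordinate $k$ only if $j\le k$ and $-j\le-k$, that is, only if $j=k$. Therefore, under any preference $\prec$ on $V$,

$$(k,-k,z)\text{ is dominated}\iff u\prec z\text{ for some }u\in U. \tag{1}$$

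By (1), the preference $\prec$ is an SPS exactly when it meets (A), (B), and (C). By Lemma 1, an SPS exists exactly when $\varphi$ is satisfiable.

For $l>1$, append $l-1$ undetermined attributes on which all objects have the same value. They have no effect on dominance. ∎

**Example 1 (The reduction).** Let $\varphi$ have the clauses $c_1=\{x_1,x_2\}$ and $c_2=\{\neg x_1\}$. Table 2 shows the resulting 16 objects.

| $k$ | Example | Label | Third coordinates of the unlabeled objects |
|---|---|---|---|
| 1 | $(1,-1,v_1)$ | inferior | $x_1,\ \neg x_1$ |
| 2 | $(2,-2,v_2)$ | inferior | $x_2,\ \neg x_2$ |
| 3 | $(3,-3,c_1)$ | inferior | $v_1,\ v_2$ |
| 4 | $(4,-4,c_2)$ | inferior | $v_1$ |
| 5 | $(5,-5,c_1)$ | superior | $\neg x_1,\ \neg x_2$ |
| 6 | $(6,-6,c_2)$ | superior | $x_1$ |

**Table 2: The objects in Example 1.**

Row 4 requires $v_1\prec c_2$. Row 6 then excludes $x_1\prec v_1$, so row 1 gives $\neg x_1\prec v_1$. Now row 5 excludes $v_1\prec c_1$, so row 3 gives $v_2\prec c_1$. Finally, rows 5 and 2 give $x_2\prec v_2$. We have recovered the unique satisfying assignment, in which $x_1$ is false and $x_2$ is true. ∎

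The hardness of the optimization problem [6, Theorem 3] follows at once.

**Theorem 2.** *For every $l\ge1$, the $l$-d minimal SPS problem is NP-hard.*

**Proof.** An answer to Problem 2 tells us whether an SPS exists, and deciding this is NP-hard by Theorem 1. ∎

## 3. RELATED WORK

The model, the two problems, and their NP-hardness are due to Jiang *et al.* [6]. Our contribution is the proof. Reading an inferior example as a disjunction over its possible dominators, as we do in (1), also underlies their greedy algorithms [6, Section 4.1]. Their paper sketches the complexity proofs and defers the details to a technical report [7]. We were unable to consult that report, so our comparison is with the sequence of reductions described in [6], and not with its individual gadgets.

Mindolin and Chomicki [9] study superior and inferior examples for prioritized skylines, and prove NP-completeness of the corresponding existence problem. There, the order on each attribute is given and the relative importance of the attributes is sought. In our setting, the orders themselves are unknown.

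Conditions (A) and (B) have the form of the AND/OR precedence constraints used in scheduling. Möhring *et al.* [10] test the feasibility of such constraints in linear time. Condition (C) adds forbidden precedences. Broxvall and Jonsson [1], and Kompatscher and Van Pham [8], classify the complexity of broad families of constraints over partial orders, including disjunctive ones. Thus, the hardness of order constraints in general is well known. Our proof does not rely on these classifications.

The closest related reduction we know is that of Chou *et al.* [2] for arborescences with precedence constraints, where vertices choose parents subject to forbidden reachabilities. It is modeled on the problem of finding a path that avoids forbidden pairs [4]. It threads a path through all clauses of a formula, and uses an auxiliary vertex to attach the vertices left over. Lemma 1 needs neither device, since consistency is enforced by the shared variable symbols.

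Finally, two ingredients are standard: the division of a reduction into variable and clause components [5], and the use of points on a line of slope $-1$ to prevent dominance.

## 4. CONCLUSIONS

We gave a direct proof that the SPS existence problem is NP-complete for every positive number of undetermined attributes, and hence that the minimal SPS problem is NP-hard. The reduction is the three rows of Table 1. It shows that the difficulty already arises from one undetermined attribute and chains of the form literal $\prec$ variable $\prec$ clause.
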